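# The Price of Non-Normal Noise in Variable-Sample Methods and Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for stochastic optimization are analyzed under the assumption that function values are observed with normal noise. We determine the worst-case cost of removing this assumption. Observations are independent and unbiased, and their noise has an unknown distribution that may depend on the decision but obeys a known moment bound.

Any adaptive method that uses $K$ observations with standard normal noise can be reproduced, within any fixed error in total variation, from an expected $O(K^{3/2})$ observations whose noise has variance at most one. This order is optimal: there are finite problems, with exponentially large feasible sets, that $K$ normal observations solve and on which *every* method needs $\Omega(K^{3/2})$ observations under the variance bound. Under a bound on the $p$th moment, $p>1$, the exact order is $K^{1+1/(2(p-1))}$. For bounded objectives and sub-Gaussian noise it is $K\sqrt{\log K}$.

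We also give a schedule of sample sizes that preserves all almost-sure properties of a method. Finally, we find the exact order of the cost of matching $K$ noise-free iterations of simulated annealing with Barker's rule, under a $p$th moment bound and at temperatures bounded away from zero.

**Keywords:** Stochastic optimization, variable-sample methods, heavy tails, simulated annealing, lower bounds.

## 1 Introduction

Consider the problem

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x)]\},\tag{1.1}$$

where $g$ can be accessed only by simulating the random variables $G(x)$. Much of what is known about (1.1) has been proved for normally distributed $G(x)$. Examples include the ranking and selection procedure of Kim and Nelson [16], the analysis of simulated annealing (SA) by Gelfand and Mitter [12], and the sequential acceptance rules of Ball, Branke and Meisel [1]. Simulation output is seldom normal, and the shape of its distribution usually changes with $x$.

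Homem-de-Mello [14] developed a framework for this situation. His *variable-sample* methods draw $N_k$ new observations at iteration $k$, and his results need only moment conditions. He proved that SA converges when $N_k$ grows like $k^{2+\delta}$, the schedule that Gutjahr and Pflug [13] had obtained for normal noise, and he asked for a finite-time analysis. The agreement of the two schedules raises a question about the whole framework. *If a problem can be solved with $K$ observations under normal noise, how many are needed when only a bound on the variance is known?*

Experience suggests an answer close to $K$. Finite variance suffices to estimate a mean with the accuracy available under normality (Catoni [8]), and to obtain the usual order of regret in multi-armed bandits (Bubeck, Cesa-Bianchi and Lugosi [7]).

We show that the worst-case answer is of order $K^{3/2}$. The table lists the orders obtained for several kinds of noise, at a fixed noise scale and a fixed error probability.

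| Known about the noise | Observations that replace $K$ normal ones |
|---|---|
| variance bound | $\Theta(K^{3/2})$ |
| $p$th moment bound, $p>1$ | $\Theta(K^{1+1/(2(p-1))})$ |
| exponential tails | $\Theta(K\log K)$ |
| sub-Gaussian tails, with a bounded objective | $\Theta(K\sqrt{\log K})$ |
| bounded range | $O(K)$, with no error |

The upper bounds (Theorem 2.1) apply to every method and every objective. We turn a sample of random size into one nearly normal observation, and pass it to the method, which runs unchanged. The lower bounds (Theorem 2.3) concern only the task of finding a minimizer. They allow any estimator, unlimited memory, and access to every feasible point.

Several earlier results are related. Ball, Fink and Bowler [2] obtain exact equilibrium for noisy SA when the noise distribution is known. Nicholls, Fox and Watt [18] show, under a central limit assumption, that a noisy Metropolis chain with sample size $N$ follows an exact chain for order $N$ steps. Bouttier and Gavra [6] treat bounded noise and approach the noise-free convergence rate with $N_k$ of order $k^2$. Lou, Bresler and Pananjady [17] transform observations from certain known location families into approximately normal ones.

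Closest to our upper bound is the work of Chen, Chewi, Daskalakis and Rakhlin [9] on sampling with stochastic queries. They show that, under finite variance, about $1/\delta$ queries are necessary and sufficient for *one* normal draw with total variation error $\delta$, and their lower bound covers general tails. Using that result $K$ times costs about $K^2$ observations. We instead add errors in relative entropy, where a bias of order $K^{-1/2}$ is harmless. The same square-root effect appears in the oracle simulations of Feldman et al. [10].

A lower bound for sampling does not make optimization hard, since an optimizer need not imitate normal noise. For that we borrow an idea from query complexity, due to Gavinsky, Lee, Santha and Sanyal [11] and developed by Ben-David and Blais [4]: many slightly informative guesses can locate a point that a few exact answers cannot. We realize the guesses as unbiased function values, and we nest the construction so that trial and error gains only a constant factor.

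Section 2 contains the general results, section 3 applies them to SA, and section 4 lists open questions.

## 2 Variable-sample methods

Let $X$ be finite or countable. An *observation* at $x$ is a new independent copy of $G(x)=g(x)+\xi(x)$, where $\mathbb E\xi(x)=0$. *Normal noise* means that $\xi(x)\sim\mathcal N(0,1)$ for all $x$.

A *method* chooses each point to observe, and its final answer, as a function of a random seed and the earlier observations. Its *transcript* consists of the seed, the points and the values received. A *converter* answers each request of a method by drawing observations at the requested point and returning one number. A method run through a converter is thus a variable-sample method. We count only observations, and treat other computation as free.

To describe tails, fix a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$, such that $\psi(t)/t^q$ is nondecreasing for some $q>1$.

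**Assumption A1:** $\mathbb E\,\psi(|\xi(x)|)\le1$ for every $x\in X$.

Put $h(t)=\psi(t)/t$. Then

$$h(\lambda t)\ge\lambda^{q-1}h(t)\qquad(\lambda\ge1).\tag{2.1}$$

The price of non-normality will be the unique number $M_K\ge1$ with

$$h(M_K)=\sqrt K.\tag{2.2}$$

By (2.1), $M_K\le K^{1/(2(q-1))}$. For $\psi(t)=t^p$ we have $M_K=K^{1/(2(p-1))}$. For $\psi(t)=t^2e^{t^\alpha-1}$ with $\alpha\ge1$, $M_K$ is of order $(\log K)^{1/\alpha}$. These choices give the first four rows of the table.

Under A1, Jensen's inequality and the monotonicity of $h$ give

$$\mathbb E|\xi(x)|\le1,\qquad \mathbb E(|\xi(x)|-M)^+\le 1/h(M)\quad(M\ge1).\tag{2.3}$$

We write $\Phi$ for the standard normal distribution function. By concavity, $2\Phi(d)-1\ge d/2$ for $0\le d\le1$.

### 2.1 Normal observations from arbitrary samples

We begin with bounded variables. The proof uses Poisson thinning, a standard device in exact simulation; see [5, 9].

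**Lemma 2.1** *Let $W_1,W_2,\ldots$ be i.i.d. with values in $[-b,b]$ and mean $\theta$. There is a procedure that knows only $b$, uses at most $11$ of the $W_i$ on average, and returns a variable with distribution exactly $\mathcal N(\theta,b^2)$.*

**Proof:** By scaling, let $b=1$. Repeat the following round, with new variables each time, until it succeeds. Draw $Z\sim\mathcal N(0,2)$, set $\Lambda=(1+|Z|/2)^2$, and take a Poisson($\Lambda$) number of the $W_i$. Mark each of them independently with probability $(Z/2-W_i)^2/\Lambda$. If none is marked, return $Z$.

Given $Z=z$, the number of marks is Poisson with mean $z^2/4-z\theta+\mathbb EW_1^2$. A round therefore returns $z$ with sub-probability density

$$\frac{1}{\sqrt{4\pi}}\,e^{-z^2/2+z\theta-\mathbb EW_1^2}
=\frac{e^{\theta^2/2-\mathbb EW_1^2}}{\sqrt2}\cdot\frac{e^{-(z-\theta)^2/2}}{\sqrt{2\pi}}.$$

Thus the output is $\mathcal N(\theta,1)$, and a round succeeds with probability at least $1/(e\sqrt2)$. Since $\mathbb E\Lambda=3/2+2/\sqrt\pi$, Wald's identity bounds the expected sample size by $e\sqrt2\,\mathbb E\Lambda<11$. ∎

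This proves the last row of the table. If $|\xi(x)|\le1$, take one observation $m$ and apply the lemma to copies of $G(x)-m\in[-2,2]$. The average of four outputs, plus $m$, is exactly $\mathcal N(g(x),1)$.

Unbounded noise will be truncated at a level $M$. Applying Lemma 2.1 directly would then cost order $M^2$. We reduce this to order $M$ with the following theorem.

**Linear Bernoulli factory (Huber [15]).** *For $\Gamma>1$ and $\epsilon\in(0,1)$ there is a procedure that, from i.i.d. Bernoulli variables of unknown mean $\pi\le(1-\epsilon)/\Gamma$, produces a Bernoulli variable of mean $\Gamma\pi$. It uses at most $9.5\,\Gamma/\epsilon$ inputs on average.*

**Proposition 2.1** *Let $M\ge1$ and $0<\eta\le1/2$. There is a procedure, depending only on $M$ and $\eta$, with the following properties whenever it is given i.i.d. copies of $Y=\mu+\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|\le1$.*

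*i. Its expected sample size is at most $C(M+\log(1/\eta))$, where $C$ is an absolute constant.*

*ii. Its output has a density. The law of the output is within $2\eta$ in total variation of a mixture of laws $\mathcal N(\mu+e,1)$ with $|e|\le\mathbb E(|\xi|-M)^+$.*

*If it is known that $|\mu|\le1$, then (ii) can be achieved with $\eta=0$ and expected sample size at most $CM$.*

**Proof:** Let $m$ be the median of $r$ observations, where $r$ is the least odd integer with $r\ge8\log(1/\eta)$. Since $P(|\xi|>4)\le1/4$, Hoeffding's inequality gives

$$P(|m-\mu|>4)\le e^{-r/8}\le\eta.\tag{2.4}$$

Condition on $m$, and suppose first that $|m-\mu|\le4$. Put $S=M+10$ and $w_\pm=\mathbb E\min\{(Y-m)^\pm,S\}$, so that $w_\pm\le5$. One observation and one uniform variable yield a Bernoulli variable of mean $w_\pm/S$. The factory with $\Gamma=S/10$ and $\epsilon=1/2$ turns these into Bernoulli variables $B_\pm$ of means $w_\pm/10$, at an expected cost of at most $1.9S$ observations each.

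The variable $W=10(B_+-B_-)$ lies in $[-10,10]$. Its mean $\theta=w_+-w_-$ satisfies

$$|m+\theta-\mu|\le\mathbb E(|Y-m|-S)^+\le\mathbb E(|\xi|-M)^+.$$

Apply Lemma 2.1 to independent copies of $W$ two hundred times. Return the average of the results, plus $m$, plus an independent $\mathcal N(0,1/2)$ variable. The output is $\mathcal N(m+\theta,1)$. By Wald's identity, this stage uses at most $200\cdot11\cdot3.8S<9000S$ observations on average.

The procedure cannot tell whether $|m-\mu|\le4$. We therefore stop the second stage if it asks for more than $9000S/\eta$ observations, and in that case replace the average by zero. When $|m-\mu|\le4$, this happens with probability at most $\eta$. Together with (2.4), this proves the approximation in (ii). The final normal term ensures that a density exists in all cases. The expected sample size is at most $r+9000S+\eta\cdot9000S/\eta$, which proves (i).

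If $|\mu|\le1$, take $m=0$ and do not stop early. ∎

### 2.2 Finite-time and sample-path bounds

The next lemma is a standard use of relative entropy.

**Lemma 2.2** *Suppose that, given the transcript so far, the answer to the $k$th request $x_k$ is a mixture of laws $\mathcal N(g(x_k)+e_k,1)$, with $e_k$ random. Put $V=\sum_k\mathbb Ee_k^2$. The relative entropy of the transcript with respect to its law under normal noise is at most $V/2$, and the total variation distance is at most $\sqrt V/2$.*

**Proof:** The relative entropy of $\mathcal N(\mu+e,1)$ with respect to $\mathcal N(\mu,1)$ is $e^2/2$. Convexity and the chain rule give the first claim for finitely many requests. The relative entropy of an infinite transcript is the supremum over its initial segments. The second claim is Pinsker's inequality. ∎

**Theorem 2.1** *Let $K\ge2$ and $0<\varepsilon\le1/2$. There is a converter, depending only on $K,\varepsilon,\psi$, with the following property. For every objective, every noise satisfying A1 and every method that makes at most $K$ requests, the transcript is within $\varepsilon$ in total variation of the transcript under normal noise. The expected number of observations is at most*

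$$CK\left(\varepsilon^{-1/(q-1)}M_K+\log(K/\varepsilon)\right),\tag{2.5}$$

*where $C$ is an absolute constant. The logarithmic term can be omitted if it is known that $|g|\le1$.*

**Proof:** Answer each request by Proposition 2.1, with $M=\varepsilon^{-1/(q-1)}M_K$ and $\eta=\varepsilon/(4K)$. Replacing every answer by the corresponding normal mixture changes the law of the transcript by at most $2K\eta=\varepsilon/2$. By (2.1)–(2.3), the shifts in these mixtures are at most $\varepsilon/\sqrt K$. Lemma 2.2 then contributes at most $\varepsilon/2$. The cost, and the statement for bounded $g$, follow from Proposition 2.1. ∎

In particular, any probability of correct selection proved for such a method under normal noise carries over with a loss of at most $\varepsilon$.

The results of [14] concern almost every sample path of an infinite run, and there is a counterpart in that setting. Consider noises of variance at most one, and let $N_k\ge1$. Say that a converter has *schedule* $\{N_k\}$ if its expected sample size at request $k$, given the past, is at most $CN_k$ for a constant $C$ that does not depend on the problem. Call it *faithful* if, for every method, objective and such noise, each event about the infinite transcript that has probability one under normal noise still has probability one.

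**Theorem 2.2** *A faithful converter with schedule $\{N_k\}$ exists if*

$$\sum_{k=1}^\infty N_k^{-2}<\infty.\tag{2.6}$$

*If $X$ is infinite, this condition is also necessary.*

**Proof:** Assume (2.6). At request $k$ use Proposition 2.1 with $M=N_k$ and $\eta=1/(2N_k^2)$. The shifts are at most $1/N_k$.

Consider the process that uses this converter for $n$ requests and the normal mixtures afterwards. Its first $n$ answers have conditional densities. Given those answers, the remainder has finite relative entropy by Lemma 2.2. Its law is therefore absolutely continuous with respect to the law under normal noise. It is also within $\sum_{k>n}N_k^{-2}$ of the actual law. Letting $n\to\infty$ shows that null events remain null.

Conversely, suppose that (2.6) fails, and consider a converter with constant $C\ge1$. Let $X=\{1,2,\ldots\}$ and let the method request $x_k=k$. Put $d_k=1/(4CN_k)$ and draw independent uniform signs $s_k$. Let $G(k)$ equal $s_k/d_k$ with probability $d_k^2$, and zero otherwise. Given the signs, $g(k)=s_kd_k$ and the variance is at most one.

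Let $Z_k$ be the $k$th answer and $U_k=s_k\operatorname{sign}(Z_k)$. Given the past, the converter sees a nonzero observation at request $k$ with probability at most $CN_kd_k^2=d_k/4$. If it sees none, its answer is independent of $s_k$. Hence $\mathbb E[U_k\mid\text{past}]\le d_k/4$. Under normal noise, and for any fixed signs, the $U_k$ are independent with means at least $d_k/2$.

Put $\Sigma_n=\sum_{k\le n}d_k^2$. Then $\Sigma_n\to\infty$ and $\sum_kd_k^2/\Sigma_k^2<\infty$. By the martingale convergence theorem and Kronecker's lemma, the event

$$\liminf_{n\to\infty}\ \Sigma_n^{-1}\sum_{k\le n}d_kU_k\ \ge\ 1/2$$

has probability one under normal noise. For almost every choice of signs, it has probability zero under the converter. ∎

Thus $N_k=k^{1/2+\delta}$ suffices for every method, and $N_k=k^{1/2}$ does not.

### 2.3 A lower bound for all methods

We now show that a different algorithm cannot avoid the factor $M_K$.

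**Theorem 2.3** *There are $c>0$ and $K_0$, depending only on $q$, such that the following holds for $K\ge K_0$. There are a finite set $X$ and a finite family $\mathcal F$ of functions $X\to[-1,1]$, in each of which every nonoptimal point is at least $1/2$ above the minimum, with these properties.*

*i. Under normal noise, one method with at most $K$ observations returns a minimizer of every $g\in\mathcal F$ with probability at least $0.99$.*

*ii. Each $g\in\mathcal F$ can be assigned a noise satisfying A1 so that any method using at most $cKM_K$ observations on average on each of these problems returns a minimizer with probability at most $0.1$ on one of them.*

The construction has two constants $A,B\ge1$, which we leave free for use in section 3. For $j=1,\ldots,J$, where $J=\lceil\log(KM_K)\rceil$, put

$$n_j=\Big\lfloor\frac K{Bj^2}\Big\rfloor,\quad d_j=\frac{Aj}{\sqrt{n_j}},\quad \lambda_j=2d_j\sqrt K,\quad D_j=M_K\lambda_j^{-1/(q-1)},\quad \kappa_j=\frac{d_j}{D_j}.\tag{2.7}$$

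Since $J=O(\log K)$, for $K$ large in terms of $q,A,B$ we have, for all $j$,

$$n_j\ge\max\Big\{16,\frac K{2Bj^2}\Big\},\qquad 1\le\lambda_j\le2A\sqrt{2B}\,j^2,\qquad d_j\le\frac12,\qquad\kappa_j\le1.\tag{2.8}$$

Let $n=\sum_jn_j\le2K/B$, and divide $\{1,\ldots,n\}$ into consecutive blocks $I_1,\ldots,I_J$ of lengths $n_1,\ldots,n_J$. Consider the binary tree of strings of signs of length at most $n$. An internal string $v$ belongs to block $j$ if $|v|+1\in I_j$.

Each internal string carries a hidden sign $s(v)$. A leaf $x=(x_1,\ldots,x_n)$ has scores

$$S_j(x)=\sum_{i\in I_j}x_i\,s(x_1,\ldots,x_{i-1}),\tag{2.9}$$

and is *good* if $S_j(x)\ge4\sqrt{n_j}$ for every $j$. The leaf obtained by following the hidden signs is good, because $n_j\ge16$.

For $v$ in block $j$, let $Y(v)$ equal $s(v)D_j$ with probability $\kappa_j$, and zero otherwise. Its mean is $s(v)d_j$. By (2.1), $h(D_j)\le\sqrt K/\lambda_j=1/(2d_j)$. Its noise therefore satisfies A1:

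$$\mathbb E\psi(|Y(v)-s(v)d_j|)\le\psi(d_j)+\kappa_j\psi(D_j)\le d_j+d_jh(D_j)\le1.$$

An observation of $Y(v)$ either reveals $s(v)$ or says nothing about it. This leads to the following game. The hidden signs are independent and uniform, and a player picks strings one at a time, with repetitions allowed. Picking an internal string in block $j$ reveals its sign with probability $\kappa_j$, independently of everything else. Picking a leaf reveals nothing.

**Lemma 2.3** *Suppose that (2.8) holds.*

*i. If a random leaf is generated so that the terms in (2.9) are independent, with means at least $8d_j/A$ in block $j$, then it is good with probability at least $0.999$.*

*ii. A player who makes at most $Q$ picks selects a good leaf with probability at most $C'Q/(KM_K)$, where $C'$ depends only on $q,A,B$.*

**Proof:** In (i), $\mathbb ES_j\ge8j\sqrt{n_j}$. Hoeffding's inequality gives $P(S_j<4\sqrt{n_j})\le e^{-8j^2}$, and these bounds sum to less than $0.001$.

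For (ii), call a string of length $n_1+\cdots+n_{j-1}$ a *$j$-root*, where $1\le j\le J+1$. For a $j$-root $u$, let $Q_u$ count the picks of strings that begin with $u$. Let $E_u$ be the event that the player picks a leaf that begins with $u$ and has $S_i\ge4\sqrt{n_i}$ for all $i\ge j$. Define

$$r_{J+1}=1,\qquad r_j=\max\Big\{\frac{\kappa_j}{2\sqrt{n_j}},\ e^{-2}r_{j+1}\Big\}.$$

We prove by downward induction on $j$ that

$$P(E_u)\le r_j\,\mathbb EQ_u\qquad\text{for every $j$-root }u.\tag{2.10}$$

For $j=J+1$ the string $u$ is a leaf, and the claim is immediate.

Let $j\le J$. Write $U$ for the set of strings in block $j$ that begin with $u$, and $Q^0$ for the number of picks in $U$. Let $u'$ range over the $(j+1)$-roots that begin with $u$. Then $Q_u=Q^0+\sum_{u'}Q_{u'}$. The score $S_j$ is the same for all leaves below $u'$, and

$$E_u=\bigcup_{u'}\Big(E_{u'}\cap\{S_j(u')\ge4\sqrt{n_j}\}\Big).$$

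The expected number of signs revealed in $U$ is at most $\kappa_j\mathbb EQ^0$. Hence more than $2\sqrt{n_j}$ are revealed with probability at most $\kappa_j\mathbb EQ^0/(2\sqrt{n_j})$.

Now consider the filtration generated by the player's history together with all signs outside $U$. The time at which $E_{u'}$ first occurs is a stopping time, since that event refers only to the picks and to signs in later blocks. Conditionally on the information at that time, the unrevealed signs in $U$ are independent and uniform, because the probability of a history does not depend on them.

If at most $2\sqrt{n_j}$ signs in $U$ have been revealed by then, $S_j(u')\ge4\sqrt{n_j}$ requires the unrevealed terms to sum to at least $2\sqrt{n_j}$. By Hoeffding's inequality this has conditional probability at most $e^{-2}$. Therefore

$$P(E_u)\le\frac{\kappa_j}{2\sqrt{n_j}}\,\mathbb EQ^0+e^{-2}\sum_{u'}P(E_{u'})\le r_j\,\mathbb EQ_u,$$

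which proves (2.10).

Finally, by (2.7) and (2.8),

$$\frac{\kappa_j}{2\sqrt{n_j}}=\frac{Aj\lambda_j^{1/(q-1)}}{2n_jM_K}\le\frac{C''j^{3+2/(q-1)}}{KM_K},$$

where $C''$ depends only on $q,A,B$. The number $r_1$ is the largest of $e^{-2J}$ and the numbers $e^{-2(j-1)}\kappa_j/(2\sqrt{n_j})$. Since $e^{-2J}\le1/(KM_K)$ and the exponential factor dominates the power of $j$, we get $r_1\le C'/(KM_K)$. Apply (2.10) to the empty string. ∎

**Proof of Theorem 2.3:** Take $A=16$ and $B=2$, and let $X$ be the set of strings. For each choice of hidden signs, set $g(v)=s(v)d_j$ on the internal strings in block $j$. Set $g=-1$ on good leaves and $g=0$ on the other leaves. The minimizers are the good leaves, and the gap is at least $1/2$.

Under normal noise, start at the empty string. Observe the current string, append the sign of the observation, and continue to a leaf. This takes $n\le K$ observations. The terms in (2.9) are independent with means $2\Phi(d_j)-1\ge d_j/2$, so Lemma 2.3(i) proves (i).

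For (ii), let $G(v)=Y(v)$ on internal strings, let the leaves be noise-free, and draw the signs uniformly. Consider a method with expected sample size at most $Q$. Stopping it when it asks for more than $20Q$ observations lowers its probability of success by at most $0.05$.

The stopped method defines a player: answer zero at every leaf, and count the final answer as one more pick. These answers are correct until a good leaf is picked. So the stopped method can succeed only if the player picks a good leaf. Averaged over the signs, the original method succeeds with probability at most

$$0.05+\frac{C'(20Q+1)}{KM_K}.$$

This is at most $0.1$ when $Q=cKM_K$, $c$ is small and $K$ is large. Some choice of signs does no better than the average. ∎

**Remark:** Common random numbers and cumulative samples do not help. In the construction, the variables $G(x)$, $x\in X$, can be independent coordinates of one scenario. Evaluating an old scenario at a new point is then simply a new observation.

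### 2.4 Cases in which the price is smaller

The hard problems have two features: the skewness of the noise changes with $x$, and the family of objectives is large. A polynomial price needs both.

**Proposition 2.2** *Suppose that $\mathbb E|\xi(x)|\le1$ for all $x$, and that either every $\xi(x)$ is symmetric or all have the same distribution. Then any method with at most $K$ requests can be run with an expected $O(K\log(K/\varepsilon))$ observations so that its transcript is within $\varepsilon$ of that for the objective $g+c_0$ under normal noise. Here $c_0$ does not depend on $x$, and $c_0=0$ in the symmetric case.*

**Proof:** Let $V$ be the median of an odd number $r$ of observations at $x$, and let $V'$ be its projection onto $[g(x)-4,g(x)+4]$. Then $\mathbb EV'=g(x)+c_0$ with $c_0$ as stated, and $P(V\ne V')\le e^{-r/8}$ by (2.4).

At each request, take one median $V_0$. Apply Lemma 2.1 to copies of $V-V_0$ projected onto $[-8,8]$, average $64$ outputs, and add $V_0$. This uses at most $705$ medians on average. If every $V$ were replaced by $V'$, the answer would be exactly $\mathcal N(g(x)+c_0,1)$. The two runs differ with probability at most $705Ke^{-r/8}$, which is at most $\varepsilon$ for some $r=O(\log(K/\varepsilon))$. ∎

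The constant $c_0$ has no effect on methods, such as SA, that use only differences of function values. For such methods, the polynomial price comes from letting the noise distribution depend on the decision.

**Proposition 2.3** *Consider noises of variance at most one.*

*i. Suppose that $g$ belongs to a known finite family $\mathcal F$ of functions with values in $[-1,1]$. With $N$ observations per request, the transcript of any method can be brought within $\sqrt{15\log|\mathcal F|/N}$ in total variation of its law under normal noise.*

*ii. For large $K$ and every integer $k$ with $100\log K\le k\le\sqrt K$, the conclusions of Theorem 2.3 hold for a family with $\log|\mathcal F|\le2k\log(2k^2)$, with $cKk/\log K$ in place of $cKM_K$.*

**Proof:** For (i) we use multiplicative weights, with a quadratic factor in the spirit of [8]. Start with $w_f=1$ for all $f\in\mathcal F$. Before an observation $Y$ at $x$, form the prediction $\hat g=\sum_fw_ff(x)/\sum_fw_f$. Then update

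$$w_f\leftarrow w_f\,(1+u_f+u_f^2-5a_f^2),\qquad a_f=\frac{f(x)-\hat g}{30},\quad u_f=a_f(Y-\hat g).$$

Every factor is at least $1/2$. Given the past, $\mathbb E(Y-\hat g)^2\le5$ and $\sum_fw_fa_f=0$, so the total weight is a supermartingale.

We have $\log(1+u+u^2)\ge u-u^2$ for all real $u$. For $u\ge-1/2$ this follows from $\log(1+u)\ge u-u^2$, and for $u<-1/2$ from $1+u+u^2\ge3/4$. Hence $\log w_g$ increases by at least $u_g-u_g^2-10a_g^2$. With $\Delta=g(x)-\hat g$, the conditional mean of this quantity is at least $\Delta^2/30-15\Delta^2/900=\Delta^2/60$. Since $\mathbb E\log w_g\le\log|\mathcal F|$ at all times, the sum of $\mathbb E\Delta^2$ over all observations is at most $60\log|\mathcal F|$.

Answer each request with the average of its $N$ predictions plus a standard normal variable. By Jensen's inequality, Lemma 2.2 applies with $V\le60\log|\mathcal F|/N$.

For (ii), put $n=k^2$, $\ell=2\lceil\log K\rceil$, $t=e\sqrt\ell$ and $d=12t/\sqrt K$. Let $s_1,\ldots,s_n$ be $2k$-wise independent uniform signs. They can be read from one bit of each value of a random polynomial of degree less than $2k$ over the field with $2^{\lceil\log_2n\rceil}$ elements. There are then at most $(2n)^{2k}$ possible vectors $s$.

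Let $X=\{1,\ldots,n\}\cup\{\pm1\}^n$. Let $G(i)$ equal $s_i/d$ with probability $d^2$ and zero otherwise, so that $g(i)=s_id$. On the cube, without noise, set $g(x)=-1$ if $\langle x,s\rangle\ge2tk$ and $g(x)=0$ otherwise. For large $K$ we have $d\le1/2$, $8t\le k$ and $\ell\le k$.

Under normal noise, observe each $i$ exactly $\lfloor K/n\rfloor$ times and return the signs of the averages. Since $d\sqrt{\lfloor K/n\rfloor}\ge8t/k$, the expected inner product with $s$ is at least $4tk$. By Hoeffding's inequality the method fails with probability at most $e^{-2t^2}$.

Now consider a method stopped after $Q$ observations of $G$, and answer zero on the cube as before. More than $k$ signs are revealed with probability at most $Qd^2/k$. While at most $k$ are revealed, the others are conditionally $k$-wise independent. A chosen point of the cube is optimal only if its unrevealed terms sum to at least $tk$. The $\ell$th moment of that sum is at most $(\ell n)^{\ell/2}$, so this has probability at most $(\ell/t^2)^{\ell/2}\le K^{-2}$.

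The probability of success is thus at most $Qd^2/k+(Q+1)K^{-2}$. This is at most $0.05$ for $Q\le20cKk/\log K$ with $c$ small. Markov's inequality completes the proof as in Theorem 2.3. ∎

So under finite variance, for families of at most $e^H$ bounded objectives with $H$ at least a constant multiple of $\log^2K$, the worst-case price per observation is $\min\{\sqrt K,H\}$ up to a factor $O(\log^2K)$.

## 3 Simulated annealing

The method in Theorem 2.3(i) was designed for its problem. We show now that ordinary SA produces the same separation.

### 3.1 Description of the algorithm

At iteration $k$, SA selects a candidate $y$ among the neighbors of the current point $x$, according to a given selection distribution. It moves to $y$ with probability $a(g(y)-g(x))$, where $a$ depends on the temperature $T_k$. At temperature $T$ we consider

$$a_{\rm M}(u)=\min\{1,e^{-u/T}\},\qquad a_{\rm B}(u)=\frac1{1+e^{u/T}},\qquad a_{\rm N}(u)=\mathbb E\,a_{\rm M}(u+\sqrt2Z),$$

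where $Z$ is standard normal. The first two are the noise-free rules of Metropolis and of Barker [3]. The third is the Metropolis rule applied to one normal observation of each of the two points.

### 3.2 Cost of the algorithm

**Theorem 3.1** *Fix $\psi$, $T>0$ and $\varepsilon\in(0,1/2]$. The constants below depend only on these.*

*i. Suppose that A1 holds. Take the rule $a_{\rm B}$ or $a_{\rm N}$, any objective, any selection distributions and any temperatures $T_k\ge T$. The first $K$ iterations of SA can be reproduced within $\varepsilon$ in total variation from an expected $O(K(M_K+\log K))$ observations.*

*ii. Take any of the three rules at constant temperature $T$. For all large $K$ there is a family of objectives on one finite graph of maximum degree three, with a common initial point and symmetric selection probabilities, on each of which SA is at a minimizer after $K$ iterations with probability at least $0.97$. For suitable noises satisfying A1, every method that uses at most $cKM_K$ observations on average finds a minimizer with probability at most $0.1$ on some member of the family.*

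**Proof:** (i) With the rule $a_{\rm N}$, SA is a method that uses at most $2K$ normal observations, so Theorem 2.1 applies.

The rule $a_{\rm B}$ can be realized under normal noise by Wald's sequential test; compare [1]. Put $\Delta=g(y)-g(x)$. Differences of observations at $y$ and $x$ are the unit-time increments of a Brownian motion with drift $\Delta$ and variance parameter $2$. Fill in the path with independent Brownian bridges, whose laws do not involve $\Delta$. Accept the move if the path leaves $(-1/T_k,1/T_k)$ at the lower end.

This has probability $1/(1+e^{\Delta/T_k})$, and the mean exit time is at most $1/(2T_k^2)$. An iteration therefore uses at most $2+T^{-2}$ normal observations on average. Stop the run after $K'=\lceil2K(2+T^{-2})/\varepsilon\rceil$ observations, which changes its law by at most $\varepsilon/2$. Then apply Theorem 2.1 with $K'$ and $\varepsilon/2$. By (2.1), $M_{K'}=O(M_K)$.

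(ii) Each of the three functions $a$ is nonincreasing, with $a(-\infty)=1$, $a(\infty)=0$ and $a(0)>0$. Each also satisfies $a(-d)-a(d)\ge\gamma d$ for $0\le d\le1/2$, for some $\gamma\in(0,1]$. Use the construction (2.7) with $A=32/\gamma$ and $B=3600/a(0)$.

Subdivide the edge from each internal string $v$ to its child $vb$, $b=\pm1$, by a new point $[v,b]$. Start at the empty string. Select each neighbor with probability $1/3$, and stay in place with the remaining probability. For $v$ in block $j$, define

$$g(v)=-L|v|,\qquad g([v,b])=-L|v|-b\,s(v)d_j.$$

Give good leaves the value $-L(n+1)$ and the other leaves the value $-Ln$. Choose $L\ge1$ so large that

$$K\max\{a(L-1),\,1-a(1-L)\}\le0.01.$$

The minimizers are the good leaves. Except with probability $0.01$, SA agrees for $K$ iterations with the chain that always accepts the moves $[v,b]\to vb$ and always rejects their reverses. We analyze that chain.

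Suppose that $g([v,b])-g(v)=u$. From $v$, the chain enters $[v,b]$ with probability $a(u)/3$. It then reaches $vb$ before returning to $v$ with probability $1/(1+a(-u))$. The probability that $vb$ is the child eventually reached is thus proportional to

$$w(u)=\frac{a(u)}{1+a(-u)}.$$

The choice $b=s(v)$ has $u=-d_j$, and the other has $u=d_j$. Since $w\le1$ and $w(-d)-w(d)\ge(a(-d)-a(d))/2$,

$$\mathbb E[b\,s(v)]=\frac{w(-d_j)-w(d_j)}{w(-d_j)+w(d_j)}\ge\frac{\gamma d_j}4=\frac{8d_j}A.$$

By the strong Markov property, the variables $b\,s(v)$ at successive levels are independent. By Lemma 2.3(i), the leaf reached is good with probability at least $0.999$.

Until it reaches a leaf, the chain advances one level within any two iterations with probability at least $a(0)/9$. The expected time to reach a leaf is therefore at most $18n/a(0)\le0.01K$. Leaves are absorbing. By Markov's inequality and the preceding estimates, SA is at a good leaf after $K$ iterations with probability at least $0.97$.

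For the noise, set $G([v,b])=-L|v|-bY(v)$ and leave all other points noise-free. An observation at $[v,b]$ is a pick of $v$ in the game, and an observation at an internal string gives no information. Lemma 2.3(ii) and the last part of the proof of Theorem 2.3 now apply without change. ∎

Under a $p$th moment bound, the cost of matching $K$ noise-free iterations with Barker's rule is therefore $\Theta(K^{1+1/(2(p-1))})$. The order is the same whether we ask for the whole trajectory or only for a comparable chance of finding a minimizer. The upper bound does not involve the size of $X$ or the depths of the local minima.

By continuity, part (ii) also holds, with $0.96$ in place of $0.97$, for the logarithmic cooling schedule $T_k=T\log k_0/\log(k+k_0)$ when $k_0$ is large enough in terms of $K$. For the noise-free rule $a_{\rm M}$, only the lower bound is asserted.

## 4 Conclusions

When the noise may depend on the decision, normal noise is far from the hardest noise of a given variance. For bounded objectives, replacing normality by assumption A1 multiplies the worst-case number of observations by order $M_K$. For general objectives the same holds up to an additive $\log K$ in this factor. One converter attains the bound for all methods, and SA with one normal observation per point already gives the worst case.

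These are worst-case statements, and particular problem classes can be much cheaper. The feasible sets in Theorem 2.3 have exponential size, and we do not know the price when $|X|$ is polynomial in $K$. For tails lighter than exponential and unbounded objectives, we do not know whether the logarithmic term in (2.5) can be removed. Finally, the constants in Proposition 2.1 are large, and a practical converter would have to reduce them.

## References

[1] R.C. Ball, J. Branke and S. Meisel, "Optimal sampling for simulated annealing under noise", *INFORMS Journal on Computing* 30 (2018), 200–215.

[2] R.C. Ball, T.M.A. Fink and N.E. Bowler, "Stochastic annealing", arXiv:cond-mat/0301179, 2003.

[3] A.A. Barker, "Monte Carlo calculations of the radial distribution functions for a proton-electron plasma", *Australian Journal of Physics* 18 (1965), 119–133.

[4] S. Ben-David and E. Blais, "A tight composition theorem for the randomized query complexity of partial functions", *Proc. FOCS*, 2020.

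[5] A. Beskos, O. Papaspiliopoulos and G.O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications", *Bernoulli* 12 (2006), 1077–1098.

[6] C. Bouttier and I. Gavra, "Convergence rate of a simulated annealing algorithm with noisy observations", *Journal of Machine Learning Research* 20 (2019), 1–45.

[7] S. Bubeck, N. Cesa-Bianchi and G. Lugosi, "Bandits with heavy tail", *IEEE Transactions on Information Theory* 59 (2013), 7711–7717.

[8] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48 (2012), 1148–1185.

[9] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries", arXiv:2602.14342, 2026.

[10] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques", *Journal of the ACM* 64 (2017).

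[11] D. Gavinsky, T. Lee, M. Santha and S. Sanyal, "A composition theorem for randomized query complexity via max-conflict complexity", *Proc. ICALP*, 2019.

[12] S.B. Gelfand and S.K. Mitter, "Simulated annealing with noisy or imprecise energy measurements", *Journal of Optimization Theory and Applications* 62 (1989), 49–62.

[13] W.J. Gutjahr and G.Ch. Pflug, "Simulated annealing for noisy cost functions", *Journal of Global Optimization* 8 (1996), 1–13.

[14] T. Homem-de-Mello, "Variable-sample methods and simulated annealing for discrete stochastic optimization", manuscript, The Ohio State University.

[15] M. Huber, "Nearly optimal Bernoulli factories for linear functions", *Combinatorics, Probability and Computing* 25 (2016), 577–591.

[16] S.-H. Kim and B.L. Nelson, "A fully sequential procedure for indifference-zone selection in simulation", *ACM Transactions on Modeling and Computer Simulation* 11 (2001), 251–273.

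[17] M. Lou, G. Bresler and A. Pananjady, "Computationally efficient reductions between some statistical models", preprint, 2024.

[18] G.K. Nicholls, C. Fox and A. Muir Watt, "Coupled MCMC with a randomized acceptance probability", arXiv:1205.6857, 2012.
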